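# Stable Deception in Nash Equilibrium Seeking: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deceptive Nash equilibrium seeking, a player adds the probing signals of its victims to its own action, and adjusts their amplitude with an integrator until its cost reaches a reference. Tang, Javed, Chen, Krstić, and Poveda proved local exponential convergence to a small neighborhood of a deceptive Nash equilibrium. We give a short, self-contained proof of their theorem for $\mathcal C^2$ costs, sinusoidal probes with distinct frequencies, and an attainable reference. One integration by parts removes the oscillations. A linear change of coordinates then leaves two stable linear systems in cascade, each bounded by variation of constants. No averaging theorem, singular perturbation theorem, or Lyapunov function is needed.

For small integral gain $\varepsilon$, small probing amplitude $a$, and frequency scale $\omega\ge a^{-3}$, solutions that start near the equilibrium approach an $\mathcal O(a)$-neighborhood of it at a rate at least proportional to $\varepsilon$. The constants and the ball of initial conditions do not depend on these three parameters. The argument also covers deception with phase-lead compensation.

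## I. INTRODUCTION

In a game played by learning agents, a participant who knows how its rivals explore can corrupt what they learn. Such *deception* is useful only if the learning process still settles, so the first question about it is one of closed-loop stability.

In this paper, we revisit this question for the model-free Nash equilibrium (NE) seeking algorithm of [1], in the deceptive form introduced by Tang, Javed, Chen, Krstić, and Poveda [2]. There are $N$ players with costs $J_i$ and actions $x=[x_1,\dots,x_N]^\top$. Each of the first $n$ players is a deceiver, and knows the probing signals of a set $\mathcal D_i$ of other players. The dynamics are

$$x_i=u_i+a\Big(\sin(\omega_i t)+\delta_i\sum_{j\in\mathcal D_i}\sin(\omega_j t)\Big),\tag{1a}$$

$$\dot u_i=-\frac{2k}{a}J_i(x)\sin(\omega_i t),\tag{1b}$$

$$\dot\delta_i=\varepsilon\,\varepsilon_i\big(J_i(x)-J_i^{\rm ref}\big),\qquad i\le n,\tag{1c}$$

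where the term containing $\delta_i$ is absent for $i>n$. Here $k>0$ and $\varepsilon_i\in\mathbb R$ are fixed. The tunable parameters are $\varepsilon>0$, $a>0$, and a common scale $\omega>0$ of the frequencies.

The main result of [2], Theorem 1 there, concerns references that are *attainable* (Definition 1 below). It states that if $\varepsilon$ is chosen small, then $a$ small, and then $\omega$ large, the state $\zeta=(u,\delta)$ converges locally and exponentially to an $\mathcal O(a+1/\omega)$-neighborhood of a point $(u^*,\delta^*)$, where $u^*$ is a deceptive Nash equilibrium (DNE).

The proof in [2], completed in its appendix, averages (1) and splits the result into a reduced system and a boundary-layer system. It applies a converse Lyapunov theorem to each [3, Thm. 4.14, Lem. 9.8] and estimates a composite Lyapunov function. It then returns to (1) through a robustness theorem and the averaging theorem [3, Thm. 10.4]. The later analyses of oligopolies [4] and of stochastic probing [5] also combine averaging with singular perturbations. Deception has since been studied for other learning dynamics as well [6], [7], but we know of no proof of the theorem of [2] that avoids this machinery.

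Our contributions are as follows.

*(1)* We prove the theorem by estimating solutions of (1) directly. Beyond calculus, we use only the exponential decay of $e^{Ht}$ for a Hurwitz matrix $H$, variation of constants, and the existence and continuation of solutions of ODEs.

*(2)* The same proof gives a more precise local statement, under hypotheses implied by those of [2]. The thresholds for $\varepsilon$ and $a$ are independent of each other, $\omega\ge a^{-3}$ suffices, and the ball of initial conditions and the residual bound are uniform as $\varepsilon\to0$.

*(3)* By adding one stage to the cascade, we recover the corresponding local result for phase-lead compensation [2, Thm. 4].

The individual devices are not new. Subtracting a primitive of the oscillating terms is the near-identity transformation of classical averaging [3, Ch. 10]; see [8] for a constructive version for linear systems. The closest work in method is [9], which simplifies the analysis of extremum seeking for quadratic maps by using variation of constants. Our coordinates are the usual ones for linear two-time-scale systems [10, Ch. 2]. Attainability is a form of Davison's condition for low-gain integral control [11]; see [12] for nonlinear plants. The closing continuity argument is standard in stability by linearization. What we add is an arrangement in which a single comparison function absorbs all the errors at once, so that the three parameters need no separate limiting arguments.

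Section II fixes notation. Section III proves the main result, Section IV treats phase-lead compensation, and Section V concludes.

## II. PRELIMINARIES

*1) Notation:* We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\nabla_j$ for the $j$th partial derivative, and $D$ for a Jacobian. The *data* are the costs, the sets $\mathcal D_i$, the numbers $k,\varepsilon_i,J_i^{\rm ref}$, and the base frequencies $\bar\omega_i$ and point $\zeta^*$ introduced below. We write $f=\mathcal O(m)$ if $|f|\le\kappa m$ with $\kappa$ depending only on the data. In particular, $\kappa$ never depends on $\varepsilon$, $a$, $\omega$, the time interval, or the initial condition.

*2) Game Theory:* Player $i$ seeks to minimize $J_i:\mathbb R^N\to\mathbb R$ over its own action $x_i$. Let $\mathcal K_j=\{l\in[n]:j\in\mathcal D_l\}$ be the set of players who deceive player $j$, and define

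$$\Gamma_{ij}(u,\delta)=\nabla_jJ_i(u)+\sum_{l\in\mathcal K_j}\delta_l\nabla_lJ_i(u),\qquad \gamma_i=\Gamma_{ii}.$$

The vector $\gamma$ is the *deceptive game operator* of [2]. At $\delta=0$ it is the pseudogradient of the game. The coefficient $\Gamma_{ij}$ is the response of the $i$th cost to the $j$th probe, since (1a) gives

$$\nabla J_i(u)^\top(x-u)=a\sum_{j=1}^N\Gamma_{ij}(u,\delta)\sin(\omega_jt).\tag{2}$$

We also set $F_i(u)=\varepsilon_i(J_i(u)-J_i^{\rm ref})$ for $i\in[n]$, so that (1c) reads $\dot\delta=\varepsilon F(x)$.

## III. STABLE DECEPTION WITH INTEGRAL ACTION

We work under two assumptions.

**Assumption 1:** $\omega_i=\omega\bar\omega_i$, where $\bar\omega_1,\dots,\bar\omega_N$ are fixed, positive, and distinct. □

**Assumption 2:** $J_i\in\mathcal C^2(\mathbb R^N,\mathbb R)$ for all $i\in[N]$. □

### A. Attainable References and Cascade Coordinates

Suppose that $\gamma(u^*,\delta^*)=0$ and that $A:=-kD_u\gamma(u^*,\delta^*)$ is Hurwitz. Then $u^*$ is a DNE. Since $A$ is invertible, the implicit function theorem gives a locally unique $\mathcal C^1$ map $g$, defined near $\delta^*$, with $g(\delta^*)=u^*$ and $\gamma(g(\delta),\delta)=0$.

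**Definition 1** (cf. [2, Def. 3])**:** The vector $J^{\rm ref}$ is *attainable* at such a point $\zeta^*=(u^*,\delta^*)$ if

(a) $J_i(u^*)=J_i^{\rm ref}$ for all $i\in[n]$;

(b) the matrix $S:=D(F\circ g)(\delta^*)$ is Hurwitz. □

**Remark 1:** In addition to these hypotheses, [2] asks that the $\bar\omega_i$ be rational, that $u^*$ be unique, and that the game without deception have a unique NE that is globally exponentially stable under the pseudogradient flow. We do not need these conditions. □

Let $B=-kD_\delta\gamma(\zeta^*)$, $C=DF(u^*)$, and $\Pi=Dg(\delta^*)$. The chain rule gives $A\Pi+B=0$ and $C\Pi=S$. This is the only use of $g$. We introduce the coordinates

$$z=\delta-\delta^*,\qquad y=u-u^*-\Pi z,\qquad w=(y,z),$$

so that $w$ is an invertible linear function of $\zeta-\zeta^*$. Both $\gamma$ and $F$ vanish at the equilibrium. The linear parts of $-k\gamma$ and $F$ there are $A(y+\Pi z)+Bz$ and $C(y+\Pi z)$. Therefore

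$$-k\gamma(u,\delta)=Ay+p(w),\qquad F(u)=Sz+Cy+q(w),\tag{3}$$

where $p$ and $q$ depend only on the data and are $o(|w|)$ as $w\to0$. The useful feature of (3) is that its first equation has no linear term in $z$.

**Example 1 (Cascade Form of the Duopoly):** Take the duopoly of [2, Ex. 1], with the deceiver relabeled as player 1:

$$J_1=-5(x_2-x_1)(x_1-30),\qquad J_2=-\big(100-5(x_2-x_1)\big)(x_2-30).$$

Here $g(\delta)=[30,30]^\top+\frac{20}{3-2\delta}[1,2]^\top$. With $\varepsilon_1=1$, the reference $J_1^{\rm ref}=-2000$ is attainable at $\delta^*=1$ and $u^*=[50,70]^\top$, where

$$A=-k\begin{bmatrix}10&-5\\-5&5\end{bmatrix},\quad \Pi=\begin{bmatrix}40\\80\end{bmatrix},\quad C=[0,\,-100],\quad S=-8000.$$

The linear part of the system $\dot u=-k\gamma$, $\dot\delta=\varepsilon F(u)$ becomes

$$\dot y=Ay-\Pi\dot z,\qquad \dot z=-\varepsilon(8000z+100y_2).$$

Thus $z$ acts on $y$ only through $\dot z$, which carries the factor $\varepsilon$. This suggests bounding $y$ first and $z$ second. □

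### B. Two Elementary Estimates

The error caused by probing is measured by

$$b:=a+\frac1{a^2\omega}.$$

The first lemma removes the oscillations from (1b).

**Lemma 1:** Let Assumptions 1 and 2 hold, and let $a\le1$. Suppose that $u,\delta$ are $\mathcal C^1$ and satisfy (1a)–(1b) on $[0,T]$, and that $u,\delta,\dot\delta=\mathcal O(1)$ there. Then there is a $\mathcal C^1$ function $h:[0,T]\to\mathbb R^N$ such that

$$h=\mathcal O(b),\qquad \dot u-\dot h=-k\gamma(u,\delta)+\mathcal O(b).\qquad\square$$

**Proof:** Let $s_i=\sin(\omega_it)$, and set

$$m_{ii}=2s_i^2-1=-\cos(2\omega_it),$$

$$m_{ij}=2s_is_j=\cos((\omega_i-\omega_j)t)-\cos((\omega_i+\omega_j)t),\qquad i\ne j.$$

By Assumption 1, every frequency here is a fixed nonzero multiple of $\omega$. Hence $s_i$ and $m_{ij}$ have primitives $\hat s_i$ and $\hat m_{ij}$ that are $\mathcal O(1/\omega)$.

Taylor's formula and (2) give $J_i(x)=J_i(u)+a\sum_j\Gamma_{ij}s_j+\mathcal O(a^2)$. Substituting into (1b), we obtain

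$$\dot u_i=-k\gamma_i-\Big[\frac{2k}{a}J_i(u)s_i+k\sum_j\Gamma_{ij}m_{ij}\Big]+\mathcal O(a).\tag{4}$$

Along the solution, define

$$h_i=-\Big[\frac{2k}{a}J_i(u)\hat s_i+k\sum_j\Gamma_{ij}\hat m_{ij}\Big]=\mathcal O\Big(\frac1{a\omega}\Big).$$

When $h_i$ is differentiated, the terms in which the derivative falls on $\hat s_i$ or $\hat m_{ij}$ reproduce the bracketed term of (4). The remaining terms are $\mathcal O(1/(a^2\omega))$, because $J_i$ and $\Gamma_{ij}$ are $\mathcal C^1$ and $(\dot u,\dot\delta)=\mathcal O(1/a)$. Subtracting $\dot h_i$ from (4) gives the result. ■

The second lemma says that a stable linear system preserves a slowly decaying bound, up to a factor that does not depend on the speed $\theta$ of the system.

**Lemma 2:** Let $|e^{Ht}|\le Me^{-2\lambda t}$ for $t\ge0$, with $\lambda>0$. Let $0<\varepsilon\le\theta$ and $\psi(t)=\alpha e^{-\lambda\varepsilon t}+\beta$, with $\alpha,\beta\ge0$. Suppose that $f$ is continuous and that, on $[0,T]$,

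$$\dot v=\theta(Hv+f),\qquad |f|\le\kappa\psi,\qquad |v(0)|\le\kappa\psi(0).$$

Then $|v|\le\kappa M(1+1/\lambda)\psi$ on $[0,T]$. □

**Proof:** For $\tau\le t$ we have $\psi(\tau)\le e^{\lambda\theta(t-\tau)}\psi(t)$. Variation of constants therefore gives

$$|v(t)|\le\kappa M\psi(t)\Big(e^{-\lambda\theta t}+\theta\int_0^te^{-\lambda\theta(t-\tau)}d\tau\Big)\le\kappa M\Big(1+\frac1\lambda\Big)\psi(t).\qquad\blacksquare$$

### C. Main Result for General Games

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $J^{\rm ref}$ be attainable at $\zeta^*$. There exist $r,c,\lambda>0$, depending only on the data, with the following property. If $\varepsilon\le r$, $b\le r$, and $|\zeta(0)-\zeta^*|\le r$, then the solution of (1) exists for all $t\ge0$ and satisfies

$$|\zeta(t)-\zeta^*|\le c\,e^{-\lambda\varepsilon t}|\zeta(0)-\zeta^*|+c\Big(a+\frac1{a^2\omega}\Big).\tag{5}$$

In particular, [2, Thm. 1] holds with $\varepsilon^*=r$, $a^*=r/2$, and $\omega^*=a^{-3}$, since $a<a^*$ and $\omega>\omega^*$ give $b\le2a\le r$ and a residual term of at most $2ca=\mathcal O(a+1/\omega)$. □

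**Proof:** Choose $M,\lambda>0$ such that $|e^{At}|$ and $|e^{St}|$ are at most $Me^{-2\lambda t}$ for $t\ge0$, and set

$$\psi(t)=e^{-\lambda\varepsilon t}|w(0)|+b.$$

Let $L>1$, to be fixed below. Choose $r_L\in(0,1]$ such that $|p(w)|+|q(w)|\le|w|/L$ whenever $|w|\le r_L$, and suppose that

$$L\varepsilon\le1,\qquad L\psi(0)\le r_L.\tag{6}$$

We claim that there is a constant $K>0$, depending only on the data and *not on $L$*, such that on any interval $[0,T]$ where the solution exists,

$$|w|\le L\psi\ \text{ on }[0,T]\quad\Longrightarrow\quad|w|\le K\psi\ \text{ on }[0,T].\tag{7}$$

Assume the left side of (7). By (6), we have $|w|\le r_L\le1$ and $a,\varepsilon\le1$. Hence $u,\delta,x,\dot\delta$ are bounded in terms of the data alone, so Lemma 1 applies and $F(x)=F(u)+\mathcal O(a)$. Moreover,

$$|p(w)|+|q(w)|\le\psi,\qquad \varepsilon|w|\le\psi,\qquad a\le b\le\psi.\tag{8}$$

These bounds no longer contain $L$. From (3) and (8),

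$$\dot z=\varepsilon\big(Sz+Cy+\mathcal O(\psi)\big),\tag{9}$$

and in particular $\dot z=\mathcal O(\psi)$. Since $\dot y=\dot u-\Pi\dot z$, Lemma 1, (3), and (8) give

$$\frac{d}{dt}(y-h)=Ay+\mathcal O(\psi)=A(y-h)+\mathcal O(\psi).\tag{10}$$

The initial values of $y-h$ and $z$ are $\mathcal O(\psi(0))$. Lemma 2 with $\theta=1$, applied to (10), gives $y-h=\mathcal O(\psi)$, and so $y=\mathcal O(\psi)$. Equation (9) now reads $\dot z=\varepsilon(Sz+\mathcal O(\psi))$, and Lemma 2 with $\theta=\varepsilon$ gives $z=\mathcal O(\psi)$. This proves (7).

Now fix $L=K+1$, and take $r$ so small that the hypotheses of the theorem imply (6). Initially $|w|<L\psi$. At a first time with $|w|=L\psi$, (7) would give $L\le K$, which is false. Thus $|w|<L\psi$ on the maximal forward interval of existence. The solution is therefore bounded, and that interval is $[0,\infty)$. Since $|w|$ and $|\zeta-\zeta^*|$ are equivalent norms of $\zeta-\zeta^*$, (5) follows. ■

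**Remark 2:** The three inequalities in (8) account for the nonlinearity, the motion of $\delta$, and the probing. They take the place of the converse Lyapunov theorems, the composite Lyapunov estimate, and the robustness and averaging theorems in [2], respectively. The integrator (1c) is never averaged, because its input already differs from $F(u)$ by only $\mathcal O(a)$. □

**Remark 3:** Since $x-u=\mathcal O(a)$ and the costs are locally Lipschitz, the bound (5), with a larger $c$, also holds for $|x(t)-u^*|$ and for each deceiver's regulation error $|J_i(x(t))-J_i^{\rm ref}|$. □

## IV. STABLE DECEPTION WITH PHASE-LEAD COMPENSATION

To damp the transient, [2] also considers replacing (1c) by

$$\dot\varrho=\varepsilon F(x),\qquad \dot\varphi_i=\frac{\varrho_i-\varphi_i}{G_{i,1}},\qquad \delta_i=\varrho_i+\Big(\frac{G_{i,2}}{G_{i,1}}-1\Big)(\varrho_i-\varphi_i),\tag{11}$$

for $i\in[n]$. The gains $G_{i,1},G_{i,2}>0$ are fixed, and we count them among the data. The next result contains [2, Thm. 4].

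**Theorem 2:** Let Assumptions 1 and 2 hold, and let $J^{\rm ref}$ be attainable at $(u^*,\delta^*)$. Then the conclusion of Theorem 1 holds for the system (1a), (1b), (11), with $\zeta=(u,\varphi,\varrho)$ and $\zeta^*=(u^*,\delta^*,\delta^*)$. □

**Proof:** Use the linear coordinates

$$v=\varrho-\varphi,\qquad z=\varrho-\delta^*,\qquad y=u-u^*-\Pi z,\qquad w=(v,y,z).$$

With $H=-\operatorname{diag}(1/G_{i,1})$ and $E=\operatorname{diag}(G_{i,2}/G_{i,1}-1)$, we have

$$\dot v=Hv+\dot z,\qquad \delta-\delta^*=z+Ev.$$

Hence (3) holds, with new $o(|w|)$ remainders, once $BEv$ is added to the right side of its first equation. Choose $M,\lambda$ to serve for the Hurwitz matrix $H$ as well as for $A$ and $S$, and define $\psi$ and $r_L$ as before.

Assume (6) and the left side of (7). Then (8) and (9) hold as before, so $\dot z=\mathcal O(\psi)$. Lemma 2 with $\theta=1$ gives $v=\mathcal O(\psi)$. Also $\dot\delta=\dot z+E\dot v=\mathcal O(1)$, so Lemma 1 applies. The new term $BEv$ is $\mathcal O(\psi)$, and therefore (10) holds too. From this point the proof of Theorem 1 applies unchanged. ■

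## V. CONCLUSION

We gave a direct proof of local practical exponential stability for deceptive NE seeking with $\mathcal C^2$ costs, distinct sinusoidal probes, and an attainable reference. After one integration by parts, the closed loop is a small perturbation of a cascade of stable linear systems. One comparison function controls all its stages, with constants that are uniform in the tuning parameters. As in [2, Thm. 1], the result is local. The condition $\omega\ge a^{-3}$ is sufficient, and we have not tried to optimize it.
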